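# A Short Proof of the Regret Bound for Monte Carlo Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Bayesian reinforcement learning (MC-BRL) replaces a prior over models by $K$ sampled hypotheses and plans for the sample. Wang, Won, Hsu and Lee bounded its regret in terms of $K$ and the size of the computed policy. This paper proves their theorem, with the same constants, in a single step. Instead of estimating the values of two policies separately, we treat the regret itself as the mean of a bounded random variable. One application of Hoeffding's inequality, summed over policy graphs, then gives the result. An example shows that the theorem in turn implies a form of Hoeffding's inequality and that its leading constant is optimal.

## 1. Introduction

A basic risk in planning with sampled models is overfitting: a policy may do well on the sample and poorly on the distribution that produced it. Bayesian reinforcement learning can be written as a partially observable Markov decision process (POMDP) whose hidden state includes the model parameter (Duff, 2002). MC-BRL (Wang et al., 2012a) makes this POMDP finite by sampling the parameter from its prior. Its guarantee states that overfitting is limited whenever the computed policy is small.

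The published proof (Wang et al., 2012b) rests on two lemmas and works with the estimation error of one policy at a time. Regret, however, involves two policies. This route therefore needs a bound for the computed policy and another for the optimal policy. It must then divide the failure probability between them and merge two different error terms.

Our proof starts from the observation that both policies are evaluated on the *same* hypotheses. The difference of their values on one hypothesis is a bounded random variable. Its mean is the regret, and its sample average is at most the error of the POMDP solver. Applying concentration directly to this difference yields exactly the stated bound. The separate estimate for the optimal policy, the division of the failure probability and the merging step all disappear.

The proof takes three short paragraphs (Section 3). Its only tool is Hoeffding's inequality, which we also prove, and Section 4 shows that this tool is already contained in the theorem.

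## 2. Background

### 2.1. MC-BRL and Policy Graphs

Let $S$, $A$ and $O$ be finite sets of world states, actions and observations, with $O=S$ in the fully observable case. Let $R(s,a,s')$ be the reward and $\gamma\in[0,1)$ the discount factor. Put

$$R_{\max}=\max_{s,a,s'}|R(s,a,s')|,\qquad C=\frac{R_{\max}}{1-\gamma}.$$

We assume $C>0$, since otherwise all values are zero. The parameter $\theta$ collects the unknown transition and observation probabilities, and $b^0$ is its prior.

The POMDP $\mathcal P$ draws $\theta$ from $b^0$, hides it, and runs the model $\theta$ forever from a given initial state distribution. MC-BRL takes independent samples $\hat\theta^1,\dots,\hat\theta^K$ from $b^0$. It forms the POMDP $\hat{\mathcal P}$, which differs from $\mathcal P$ only in that $\theta=\hat\theta^k$ for a uniformly random index $k$.

A policy chooses each action from the earlier actions and observations, so it can be run in either POMDP. Let $v_\pi(\theta)\in[-C,C]$ be the expected total discounted reward of a policy $\pi$ in the model $\theta$. Conditioning on the initial draw of $\theta$ gives the values of $\pi$ in $\mathcal P$ and in $\hat{\mathcal P}$:

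$$V_\pi=\mathrm E_{\theta\sim b^0}\,v_\pi(\theta),\qquad \hat V_\pi=\frac1K\sum_{k=1}^K v_\pi(\hat\theta^k).\tag{1}$$

The solver returns a *policy graph*. This has finitely many nodes, one of which is the start node. Each node carries an action and has one successor for each observation. The agent performs the action of its current node and then moves to the successor for the observation it receives. We write $|\pi|$ for the number of nodes.

### 2.2. Hoeffding's Inequality

Let $X_1,\dots,X_K$ be independent and identically distributed in $[-B,B]$, where $B>0$, with mean $\mu$ and average $\bar X$. Then for every $\epsilon>0$ (Hoeffding, 1963),

$$\Pr(\mu-\bar X\ge\epsilon)\le e^{-K\epsilon^2/(2B^2)}.\tag{2}$$

We recall the standard argument. The function $g(\lambda)=\ln \mathrm E\,e^{-\lambda X_1}$ satisfies $g(0)=0$, $g'(0)=-\mu$ and

$$g''(\lambda)=\frac{\mathrm E[X_1^2e^{-\lambda X_1}]}{\mathrm E[e^{-\lambda X_1}]}-g'(\lambda)^2\le B^2.$$

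Hence $g(\lambda)\le-\lambda\mu+\lambda^2B^2/2$. For $\lambda>0$, Markov's inequality bounds the left side of (2) by $\mathrm E\,e^{\lambda K(\mu-\bar X-\epsilon)}\le e^{K(\lambda^2B^2/2-\lambda\epsilon)}$. Taking $\lambda=\epsilon/B^2$ gives (2).

### 2.3. Related Works

The closest work is the original proof (Wang et al., 2012b), which to our knowledge is the only published one. Its first lemma bounds the overestimate $\hat V_{\hat\pi}-V_{\hat\pi}$ for the computed policy $\hat\pi$, by applying Hoeffding's inequality to all policies of each size. We keep the identities (1) and the count of policies by size from that proof. We change the random variable to which the inequality is applied, and this makes the other steps unnecessary.

Other analyses of planning with samples also estimate values first and compare policies afterwards. PEGASUS (Ng & Jordan, 2000) does so uniformly over a policy class. DESPOT (Ye et al., 2017) does so with an error that depends on the size of a policy tree.

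The ideas we use are classical. Kleywegt et al. (2002) analyze sample average approximation over a finite feasible set through the difference between each candidate and an optimal solution. In learning theory this difference is called the excess loss (see, e.g., Grünwald & Mehta, 2017). Giving larger hypotheses a smaller share of the failure probability is the Occam's razor argument (Blumer et al., 1987; McAllester, 2013). Our contribution is to point out that these two ideas together give the MC-BRL theorem directly, with its exact constants.

## 3. Theoretical Analysis

Let $\pi^\star$ and $\hat\pi^\star$ be optimal policies for $\mathcal P$ and $\hat{\mathcal P}$, respectively. Neither needs to be a finite graph. The policy $\pi^\star$ is fixed before the sample is drawn. The computed policy $\hat\pi$ and the solver error $\delta$ may depend on the sample in any way.

**Theorem 1** (Wang et al., 2012a). *Let $\tau\in(0,1)$, and for $n\ge1$ define*

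$$\epsilon_n=\frac{2R_{\max}}{1-\gamma}\sqrt{\frac{2\big((n|O|+2)\ln n+n\ln|A|+\ln(4/\tau)\big)}{K}}.$$

*With probability at least $1-\tau$, every policy graph $\hat\pi$ and every $\delta$ with $\hat V_{\hat\pi^\star}-\hat V_{\hat\pi}\le\delta$ satisfy*

$$V_{\pi^\star}-V_{\hat\pi}\le\epsilon_{|\hat\pi|}+\delta.$$

*Proof.* Number the nodes of an $n$-node graph so that the start node comes first. The graph is then specified by $n$ actions and $n|O|$ successors, so there are at most $N_n=|A|^n n^{n|O|}$ such graphs. In this notation, $\epsilon_n=2C\sqrt{2\ln(4n^2N_n/\tau)/K}$.

Fix one such graph $\pi$ and put $X_k=v_{\pi^\star}(\hat\theta^k)-v_\pi(\hat\theta^k)$. These variables are independent and identically distributed in $[-2C,2C]$. By (1), their mean is $V_{\pi^\star}-V_\pi$ and their average is $\hat V_{\pi^\star}-\hat V_\pi$. By (2), the inequality

$$V_{\pi^\star}-V_\pi\le\hat V_{\pi^\star}-\hat V_\pi+\epsilon_n\tag{3}$$

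fails with probability at most $e^{-K\epsilon_n^2/(8C^2)}=\tau/(4n^2N_n)$.

Summing over all graphs, the probability that (3) fails for any of them is at most $\sum_{n\ge1}\tau/(4n^2)<\tau$. Outside this event, (3) holds for $\hat\pi$, and $\hat V_{\pi^\star}-\hat V_{\hat\pi}\le\hat V_{\hat\pi^\star}-\hat V_{\hat\pi}\le\delta$. ∎

The argument gives slightly more than the theorem states. Since $\sum_n 1/(4n^2)<1/2$, the term $\ln(4/\tau)$ can be replaced by $\ln(2/\tau)$. The optimality of $\pi^\star$ is never used, so any policy fixed in advance can serve as the benchmark. The bound also remains valid if the agent reselects the best start node for $\mathcal P$, because this can only increase $V_{\hat\pi}$.

The proof also shows that only differences of values matter. Suppose that, for each graph $\pi$, the function $v_{\pi^\star}-v_\pi$ lies $b^0$-almost surely in a fixed interval of length $2B_\pi>0$. Applying (2) to the shifted variables $X_k$ gives the theorem with $B_{\hat\pi}$ in place of $2R_{\max}/(1-\gamma)$. Uncertainty that changes the values of all policies equally thus contributes nothing to the bound.

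Separate estimates retain one advantage. If their two error terms are left unmerged, their sum is smaller than $\epsilon_{|\hat\pi|}$ by a factor approaching two for large graphs. That refinement is not part of Theorem 1, and our argument does not give it.

## 4. Tightness

We now ask whether a weaker tool than (2) could prove the theorem. This section is not needed for the proof above.

Consider a fully observable problem with a start state $s_0$, two absorbing states $+$ and $-$, and two actions $a_1$ and $a_2$. Every step that ends in $\pm$ earns $\pm R_{\max}$. The unknown parameter is $\theta\in[-1,1]$. From $s_0$, action $a_1$ leads to $+$ with probability $(1+\theta)/2$, and action $a_2$ does so with probability $(1-\theta)/2$. Otherwise the next state is $-$. Thus $v_\pi(\theta)=C\theta$ if $\pi$ begins with $a_1$, and $v_\pi(\theta)=-C\theta$ if it begins with $a_2$. Let $\bar\theta_K$ denote the average of the $K$ samples.

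**Proposition 2.** *Suppose that Theorem 1 holds with $\epsilon_n$ replaced by $c\,\epsilon_n$ for a constant $c>0$. Then, for every prior on $[-1,1]$ with mean $\mu$, every $d$ with $0\le d<\mu$, and every $K$,*

$$\Pr(\bar\theta_K\le d)\le e^{-K(\mu-d)^2/(2c^2)}.\tag{4}$$

*Consequently $c\ge1$.*

*Proof.* Write $p_K=\Pr(\bar\theta_K\le d)$ and $q=e^{-(\mu-d)^2/(2c^2)}$. When $\bar\theta_K\le d$, the one-node graph that always plays $a_2$ is within $\delta=2Cd$ of optimal for $\hat{\mathcal P}$. Its regret in $\mathcal P$ is $2C\mu$.

Here $\epsilon_1=2C\sqrt{2\ln(8/\tau)/K}$. If $8q^K<\tau<1$, then $c\,\epsilon_1+\delta<2C\mu$, so the assumed bound forces $p_K\le\tau$. Hence $p_K\le8q^K$, which also holds trivially when $8q^K\ge1$.

The usual tensor-power trick removes the factor 8. If each of $m$ independent blocks of $K$ samples has average at most $d$, then so does the whole sample. Thus $p_K^m\le p_{mK}\le8q^{mK}$. Taking $m$-th roots and letting $m\to\infty$ proves (4).

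Finally, take $d=0$, let $K$ be even, and let $\theta=\pm1$ with probabilities $(1\pm\mu)/2$, where $0<\mu<1$. Then

$$p_K\ge\binom{K}{K/2}2^{-K}(1-\mu^2)^{K/2}\ge\frac{(1-\mu^2)^{K/2}}{K+1}.$$

Comparing this with (4) as $K\to\infty$ gives $-\ln(1-\mu^2)\ge\mu^2/c^2$. Letting $\mu\to0$ gives $c\ge1$. ∎

For $c=1$, inequality (4) is exactly (2) with $B=1$, in the range $0<\epsilon\le\mu$. Any proof of Theorem 1 therefore also proves this case of Hoeffding's inequality. The factor 2 in front of the bound, which in our proof is simply the width of a difference of two values, cannot be lowered.

## 5. Conclusion

We have shown that the regret bound for MC-BRL is Hoeffding's inequality for a paired difference, summed over policy graphs. The proof covers fully and partially observable tasks alike and reproduces the original constants. It also identifies the spread of $v_{\pi^\star}-v_{\hat\pi}$ under the prior as the quantity that governs the error. Bounding this spread for structured priors may give useful guarantees with fewer samples.
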